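\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,natbib}
\usepackage[margin=1in]{geometry}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\numberwithin{equation}{section}
\newcommand{\E}{\mathrm{E}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\hU}{\widehat U}
\newcommand{\ub}{\underline b}
\newcommand{\uw}{\underline w}
\newcommand{\uV}{\underline V}
\newcommand{\uM}{\underline M}
\newcommand{\oZ}{\overline Z}
\newcommand{\pf}[1]{\medskip\noindent\textbf{Proof for #1.}}
\newcommand{\done}{\hfill$\square$}

\begin{document}
\title{Self-Enforcing Dividend Barriers under\\ Stochastic Quasi-Hyperbolic Discounting}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A present-biased firm that plays a Markov equilibrium pays dividends too early and loses value. We ask how much of the loss remains when each self can react to the conduct of earlier selves. Earnings follow a spectrally positive L\'evy process, bailouts are compulsory, past play and a public lottery are observed, and continuation values net of the surplus are bounded. We prove that the supremum of the firm's value over all subgame perfect equilibria is the value of one double-barrier strategy, whose dividend barrier is strictly above the Markov one. Under an explicit inequality we find the best and the worst equilibrium in closed form. When selves are replaced fast enough, the entire loss can be avoided if earnings have unbounded variation. For bounded variation this is true above an explicit threshold for the present-bias factor and false below it.
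\end{abstract}

\section{Introduction}

A decision maker who discounts the near future more steeply than the distant future will want to revise her own plans. Since \cite{Strotz} and \cite{PP}, her behavior has been modelled as a game between successive selves. In the continuous-time model of \cite{HL}, control passes to a new self at rate $\lambda$. Each self discounts at rate $\delta$, and applies a further factor $\beta<1$ to everything that happens after she leaves.

Such preferences have been brought into dividend problems by \cite{CWDZ} and \cite{ZSY}, among others. \cite{YWZ} treat a firm with spectrally positive L\'evy earnings and compulsory capital injections. They show that paying dividends at a barrier $b^*$ and injecting capital at $0$ is a Markov equilibrium. The barrier $b^*$ lies below the barrier $b^E$ that is optimal under exponential discounting \citep{BKY}, and in their examples the resulting loss grows with $\lambda$. Later work on non-exponential discounting covers bounded payment and injection rates \citep{HZ}, effort control \citep{JLL} and regime switching \citep{CGLL}. The equilibria in these papers are feedback rules.

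This leaves open whether the loss is caused by present bias or by the Markov restriction. A manager may keep to a prudent payout rule because her successors would abandon it if she broke it. This is the idea of a personal rule \citep{Ainslie}, which \cite{Laibson} formalized by subgame perfect equilibria. The closest work to ours is \cite{BRY}. They study all subgame perfect equilibria of a deterministic, discrete-time saving problem, and find that the harshest punishment is a short consumption binge followed by a return to good behavior. In continuous time, \cite{HP} develop a general theory of non-Markovian time-inconsistent control, with a different equilibrium notion. We know of no determination of the best or the worst history-dependent equilibrium of a dividend problem.

In this paper we study this question in the model of \cite{YWZ}. We assume that past play and a public lottery are observed, and that continuation values net of the surplus are bounded. There are three results.

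First, the supremum of the firm's value over all equilibria is the value of a double-barrier strategy with a constant barrier $\bar b\in(b^*,b^E]$, the same for every initial surplus (Theorem \ref{T1}). History is needed to enforce the barrier, but nothing is gained by letting the barrier depend on it. Moreover, there is always an equilibrium that every self strictly prefers to the Markov one.

Second, we give closed-form bounds on $\bar b$ and a closed-form lower bound on all equilibrium values. Under the explicit inequality \eqref{cond}, we construct both the best and the worst equilibrium (Theorem \ref{T2}).

Third, the unavoidable loss need not grow with $\lambda$ (Theorem \ref{T3}). It is positive for small $\lambda$. If earnings have unbounded variation, it is exactly zero for large $\lambda$, although the Markov loss tends to infinity. If they have bounded variation, two explicit thresholds for $\beta$ decide whether $\bar b$ tends to $0$, to an interior level or to $b^E$.

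Enforcement by worst continuation equilibria is due to \cite{Abreu}, and the use of a binge as the punishment comes from \cite{BRY}. Our upper bound treats the multiplier of an incentive constraint as a Pareto weight, as is done for recursive contracts \citep{MM}. The main difficulty here is that the constraint must hold at every instant along a controlled L\'evy path, while continuation values are merely measurable.

Section \ref{S2} defines the game. Section \ref{S3} states the equilibrium results, and Section \ref{S4} examines their dependence on $\lambda$ and $\beta$. Section \ref{S5} gives a Brownian example and Section \ref{S6} concludes. All proofs are in the Appendix.

\section{Problem Formulation}\label{S2}

Throughout, $X$ is a spectrally positive L\'evy process with $X(0)=0$, L\'evy measure $\nu$, finite mean $\mu=\E X(1)$ and paths that are not monotone. We fix $\delta>0$, $\lambda>0$, $\beta\in(0,1)$ and a unit cost of capital $\phi>1$, and put
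\[
q=\delta+\lambda,\qquad \kappa=\beta\delta+(1-\beta)q,\qquad K=\frac{\beta\mu}{\delta}+\frac{(1-\beta)\mu}{q}.
\]

A \emph{plan} at $x\ge0$ is a pair $\pi=(R,L)$ of cumulative injections and dividends. Both are non-decreasing, c\`adl\`ag, zero at $0-$ and adapted to the usual augmentation $(\mathcal F_t)$ of the filtration of $X$. We require
\[
U(t):=x+X(t)-L(t)+R(t)\ge0,\qquad \E\int_{[0,\infty)}e^{-qt}dR(t)<\infty .
\]
The net payout is $C=L-\phi R$. The surplus just before the dividend at time $t$ is $\hU(t)=U(t)+\Delta L(t)$.

Each self faces an independent copy of $X$ and stays in office for an independent exponential time of rate $\lambda$. When she leaves, an independent uniform random variable is drawn in public. Her \emph{record} consists of her time in office, the paths of $X$, $R$ and $L$ during that time, and the draw. A \emph{history} $h$ is an initial surplus followed by finitely many records, and $x(h)$ is the surplus at its end. We write $(x)$ for a history with no record.

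A \emph{profile} $\sigma$ assigns to each history $h$ a plan $\sigma(h)$ at $x(h)$, in a way that is jointly Borel in $h$ and the path of $X$. The \emph{firm's value} $w(h)$ is the expected total net payout after $h$, discounted at rate $\delta$. This is the criterion by which \cite{YWZ} measure the loss. We consider only profiles whose expected discounted injections are finite after every history and which satisfy
\begin{equation}\label{bdd}
\sup_h|w(h)-x(h)|<\infty .
\end{equation}
This excludes pyramids of threats in which each self must burn more money than the last by injecting and paying out at once.

Suppose that the self who starts at $h$ uses $\pi$ and leaves at time $t$. Let $w^{h,\pi}(t)$ be the firm's value at the resulting history, averaged over the draw. Her payoff $\mathcal P$ and the firm's value satisfy
\begin{align}
\mathcal P(h;\pi)&=\E\int_{[0,\infty)}e^{-qt}\big(dC(t)+\lambda\beta\, w^{h,\pi}(t)\,dt\big),\label{pay}\\
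w(h)&=\E\int_{[0,\infty)}e^{-qt}\big(dC(t)+\lambda\, w^{h,\pi}(t)\,dt\big)\quad\text{for }\pi=\sigma(h).\label{rec}
\end{align}
Since $\lambda/q<1$, equation \eqref{rec} has only one solution that satisfies \eqref{bdd}.

\begin{definition}
A profile is a \emph{subgame perfect equilibrium} (SPE) if, at every history $h$,
\begin{equation}\label{spe}
\mathcal P(h;\sigma(h))\ge\mathcal P(h;\pi)\quad\text{for all plans $\pi$ at $x(h)$.}
\end{equation}
\end{definition}

A self is time-consistent while she is in office, which is why \eqref{spe} is imposed when she takes over. Her successors see only her realized path, so she is free to begin a deviation at any stopping time.

\section{Equilibrium results}\label{S3}

\subsection{A class of double-barrier strategies}

Let $\psi(\xi)=\log\E e^{-\xi X(1)}$. For $r>0$, the scale function $W_r$ vanishes on $(-\infty,0)$, is continuous and strictly increasing on $[0,\infty)$, and has Laplace transform $1/(\psi-r)$. Put
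\[
Z_r(x)=1+r\int_0^xW_r(y)dy,\qquad \oZ_r(x)=\int_0^xZ_r(y)dy,\qquad \eta_r(b)=\frac{Z_r(b)-\phi}{W_r(b)} .
\]
For $b>0$, let $\pi^{0,b}$ be the plan that reflects the surplus at $0$ and at $b$. By \cite{BKY}, its expected net payout discounted at rate $r$ is
\[
v_{r,b}(x)=\frac\mu r-\oZ_r(b-x)+\frac{\eta_r(b)}rZ_r(b-x),\qquad x\ge0,
\]
and the optimal barrier at rate $r$ is the root $b_r$ of $Z_r(b)=\phi$. Thus $b^E=b_\delta$ maximizes the firm's value, while $b_q$ is the barrier of a self who ignores the future altogether.

The expected discount factor of a self is $\beta e^{-\delta t}+(1-\beta)e^{-qt}$. So if all selves use $\pi^{0,b}$, the firm's value and the payoff of each self are
\[
V_b^E=v_{\delta,b},\qquad V_b=\beta v_{\delta,b}+(1-\beta)v_{q,b}.
\]
We shall need two functions of the barrier:
\begin{align*}
F(b)&=\beta\eta_\delta(b)+(1-\beta)\eta_q(b),\\
G(b)&=V_b(b)-b=K-b+\frac{\beta\eta_\delta(b)}{\delta}+\frac{(1-\beta)\eta_q(b)}{q}.
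\end{align*}
The number $G(b)$ is what a self at the barrier obtains in excess of the cash she holds.

\begin{lem}\label{L1}
(i) Each $\eta_r$ is strictly increasing. The barrier $b^*$ of \cite{YWZ} is the only root of $F$, and $b_q<b^*<b^E$.

(ii) For $b\le b^E$, the function $V_b^E$ is concave and $1<V_b^{E\,\prime}\le\phi$ on $[0,b)$. If $0<a<b\le b^E$, then $V_a^E<V_b^E$ on $[0,\infty)$.

(iii) There is $b^\sharp\in(b^*,b^E)$ such that $G$ is strictly increasing on $[b_q,b^\sharp]$ and strictly decreasing on $[b^\sharp,b^E]$.
\end{lem}

It follows that
\[
b^\circ:=\max\{b\in[b^*,b^E]:G(b)\ge G(b^*)\}>b^\sharp>b^* .
\]
The \emph{Markov equilibrium} is the profile that prescribes $\pi^{0,b^*}$ after every history. It is an SPE by Theorem 3.1 of \cite{YWZ}, which also follows from Lemma \ref{LB} below.

\subsection{Subgame perfect equilibrium strategies}

\begin{definition}
A barrier $b$ is \emph{sustainable} if there is an SPE in which, from every initial surplus, all selves use $\pi^{0,b}$ on the equilibrium path. A \emph{threat} is a profile that satisfies \eqref{spe} at every history with at least one record. Its \emph{level at $y$} is $\sup_\pi\mathcal P((y);\pi)-y$. We write $M(y)$ for the infimum of the levels at $y$ of all threats.
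\end{definition}

Thus $y+M(y)$ is the lowest payoff to which her successors can hold a self with surplus $y$. The next two lemmas show that $M$ governs both what can and what cannot be enforced.

\begin{lem}\label{L2}
(i) $M$ is non-decreasing and $M\le G(b^*)$.

(ii) If $b\in[b^*,b^E]$ and some threat has level at most $G(b)$ at $b$, then $b$ is sustainable.
\end{lem}

For a plan, a stopping time $T$ and a reward process $u(t)$, split the payoff just before the dividend at $T$:
\begin{align*}
I_T(u)&=\int_{[0,T)}e^{-qt}dL(t)-\phi\int_{[0,T]}e^{-qt}dR(t)+\int_0^Te^{-qt}u(t)dt,\\
Y_T(u)&=e^{qT}\,\E[I_\infty(u)-I_T(u)\mid\mathcal F_T]\quad\text{on }\{T<\infty\}.
\end{align*}
When $u$ is a function of the surplus, the reward process is $u(U(t))$.

\begin{lem}\label{L3}
Let $\sigma$ be an SPE, $h$ a history, $\pi=\sigma(h)$ and $a>0$. For every stopping time $T$,
\[
Y_T(\lambda\beta w^{h,\pi})\ge\hU(T)+M(a)\quad\text{a.s. on }\{T<\infty,\ \hU(T)\ge a\}.
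\]
\end{lem}

Define
\[
\bar b=\sup\{b\in(b^*,b^E]:G(b)>M(b)\}.
\]
By Lemmas \ref{L1}(iii) and \ref{L2}(i), $b^*<b^\circ\le\bar b\le b^E$.

\begin{thm}\label{T1}
Under the assumptions of Section \ref{S2}, the following hold.

(i) Every barrier in $[b^*,\bar b)$ is sustainable.

(ii) Every SPE satisfies $w(h)\le V_{\bar b}^E(x(h))$ at every history. Hence no barrier in $(\bar b,b^E]$ is sustainable, and
\[
\sup_{\mathrm{SPE}}w((x))=V_{\bar b}^E(x)\quad\text{for all }x\ge0 .
\]

(iii) If $b\in(b^*,b^\circ)$, then $V_b>V_{b^*}$ and $V_b^E>V_{b^*}^E$ on $[0,\infty)$.
\end{thm}

Part (ii) is the main assertion. Its proof starts from a bound $V_b^E$ on all equilibrium values and shows that, if $b>\bar b$, the incentive constraint at the first passage above a level slightly below $b$ forces a strictly better bound.

Part (iii) shows that $b^*$ is never the best common barrier, even by the selves' own criterion. This corrects a remark at the start of Section 3.2 of \cite{YWZ}, but does not affect their equilibrium theorem. A similar inefficiency was found for saving rates by \cite{PP}.

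\subsection{The best and the worst equilibrium in closed form}

Define $\ub$ by
\begin{equation}\label{ub}
\kappa Z_\delta(\ub)=\beta\delta\phi+(1-\beta)qZ_\delta(b_q),
\end{equation}
and put
\begin{align*}
\uw(x)&=\frac\mu\delta-\frac{\kappa\oZ_\delta(\ub-x)-(1-\beta)q\oZ_\delta(b_q-x)}{\beta\delta},&
\uM&=K-b_q-\frac\kappa\delta(\ub-b_q).
\end{align*}

\begin{lem}\label{L4}
We have $b_q<\ub\le b^*$, and $M(y)\ge\uM$ for $y\ge\ub$. Every SPE satisfies $w(h)\ge\uw(x(h))$ at every history.
\end{lem}

In particular $\uM\le G(b^*)$, and for all parameter values
\begin{equation}\label{hat}
b^\circ\le\bar b\le\hat b:=\max\{b\in[b^*,b^E]:G(b)\ge\uM\}.
\end{equation}

\begin{thm}\label{T2}
Suppose in addition that
\begin{equation}\label{cond}
\mu+\lambda\beta\Big[V_{\hat b}^E(b_q)-\int_0^{b_q}V_{\hat b}^{E\,\prime}(y)\frac{W_q(y)}{W_q(b_q)}dy\Big]\ge q\,(b_q+\uM).
\end{equation}
Then $\bar b=\hat b$, and this barrier is sustainable. For every $x\ge0$, the largest SPE value is $V_{\hat b}^E(x)$ and the smallest is $\uw(x)$. In particular, $b^E$ is sustainable if and only if $G(b^E)\ge\uM$.
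\end{thm}

The bracket in \eqref{cond} is at least $V_{\hat b}^E(0)$, which gives a simpler sufficient condition.

In the worst equilibrium, the self in office uses the myopic barrier $b_q$. Each dividend she pays raises the probability that her successor returns to $\hat b$, by just enough to keep her willing. Condition \eqref{cond} says that a sure return would be reward enough.

\section{Impact of present-bias}\label{S4}

We now vary $\lambda$ with $X$, $\delta$, $\phi$ and $\beta$ fixed. If $X$ has bounded variation, write $X(t)$ as the sum of its jumps minus $ct$, where $c>0$. In that case define
\[
\beta_0=\frac{\delta}{\delta\phi+(\phi-1)\nu(0,\infty)},\qquad \beta_1=\frac{\delta b^E}{(\phi-1)c},
\]
with $\beta_0=0$ if $\nu(0,\infty)=\infty$, and
\[
b_\infty=\max\big\{b\in[0,b^E]:\beta\big(\eta_\delta(b)+(\phi-1)c\big)\ge\delta b\big\}.
\]

\begin{thm}\label{T3}
Under the assumptions of Section \ref{S2}, the following hold.

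(i) As $\lambda\downarrow0$, $(\bar b-b^*)/(b^E-b^*)\to0$. In particular $\bar b<b^E$ for small $\lambda$.

(ii) Let $X$ have unbounded variation. For all large $\lambda$, \eqref{cond} holds and $b^E$ is sustainable. In contrast, $b^*\to0$ and $V_{b^*}^E(x)\to-\infty$ for every $x$ as $\lambda\to\infty$.

(iii) Let $X$ have bounded variation. Then $0\le\beta_0<\beta_1<1$, and $\bar b\to b_\infty$ as $\lambda\to\infty$, where
\[
b_\infty=0\ \text{ if }\beta\le\beta_0,\qquad 0<b_\infty<b^E\ \text{ if }\beta_0<\beta<\beta_1,\qquad b_\infty=b^E\ \text{ if }\beta\ge\beta_1 .
\]
If $\beta>\beta_0$, then \eqref{cond} holds for all large $\lambda$. For all large $\lambda$, the barrier $b^E$ is sustainable if $\beta>\beta_1$ and is not sustainable if $\beta<\beta_1$.
\end{thm}

So if $X$ has unbounded variation, or if $\beta>\beta_1$, the unavoidable loss $V_{b^E}^E-V_{\bar b}^E$ is positive for small $\lambda$ and zero for large $\lambda$. A short term of office makes a self more impatient, but it also brings her successors' reaction closer.

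\section{The Brownian Motion Case}\label{S5}

Let $X$ be a standard Brownian motion and $\omega_r=\sqrt{2r}$. Then
\[
Z_r(x)=\cosh(\omega_rx)\quad(x\ge0),\qquad b_r=\frac{\operatorname{arcosh}\phi}{\omega_r},\qquad \frac{\eta_r(b)}r=\frac{\cosh(\omega_rb)-\phi}{\omega_r\sinh(\omega_rb)} .
\]
Take $\delta=0.05$, $\phi=1.2$ and $\lambda=1$, so that $b^E\approx1.97$ and $b_q\approx0.43$. Condition \eqref{cond} holds in each row below. Losses are measured at any surplus $x\ge b^E$, and entries are rounded.

\begin{center}
\begin{tabular}{c|ccc|cc|cc}
$\beta$&$G(b^*)$&$\uM$&$G(b^E)$&$b^*$&$\bar b$&Markov loss&Loss in best SPE\\\hline
0.90&$-2.08$&$-2.58$&$-1.91$&1.21&1.97&0.26&0\\
0.28&$-1.49$&$-1.57$&$-1.54$&0.50&1.97&2.23&0\\
0.10&$-0.85$&$-0.86$&$-1.43$&0.45&1.09&2.67&0.38
\end{tabular}
\end{center}

In the first row, the threat of reverting to the Markov equilibrium already removes the loss. In the second row that threat is too weak, but the worst equilibrium suffices. In the third row no equilibrium removes the loss, and the best one recovers about six sevenths of it.

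\section{Conclusion}\label{S6}

In the bailout problem with spectrally positive earnings and observed past play, part of the Markov loss is always avoidable, and sometimes all of it is. The limit of what history-dependent equilibria can achieve is described by one constant barrier $\bar b$.

Two points remain open when \eqref{cond} fails. We then have only the bounds \eqref{hat} in closed form, and we have not shown that the endpoint $\bar b$ is always sustainable itself.

\section{Appendix}
\renewcommand{\theequation}{A-\arabic{equation}}
\setcounter{equation}{0}

\textbf{Facts on scale functions.} The following are standard; see \citet[Chapter 8]{Kyp} and \cite{KKR}.

\begin{itemize}
\item[(F1)] Let $0\le x<a$ and let $\zeta$ be the exit time of $x+X$ from $[0,a]$. Then
\[
\E[e^{-r\zeta};\text{exit below}]=\frac{W_r(a-x)}{W_r(a)},\quad
\E[e^{-r\zeta};\text{exit above}]=Z_r(a-x)-Z_r(a)\frac{W_r(a-x)}{W_r(a)} .
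\]
The $r$-resolvent of the process killed at $\zeta$ has density $W_r(a-x)W_r(y)/W_r(a)-W_r(y-x)$.
\item[(F2)] On $[0,\infty)$, $W_q-W_\delta=\lambda W_q*W_\delta$ and $Z_q-Z_\delta=\lambda W_q*Z_\delta$.
\item[(F3)] Let $\Phi(r)$ be the positive root of $\psi=r$. Then $0\le Z_r-rW_r/\Phi(r)\le1$. Under unbounded variation, $W_r(0)=0$ and $r/\Phi(r)\to\infty$ as $r\to\infty$. Under bounded variation, $W_r(0)=1/c$ and $W_r'(0+)=(r+\nu(0,\infty))/c^2$.
\end{itemize}

Let $k_r=W_r'/W_r$, with the right derivative. Let $n$ be the measure of the excursions $\epsilon$ of $-X$ below its supremum, with length $|\epsilon|$ and depth $\bar\epsilon$. Let $\mathsf d\ge0$ be the drift of the inverse local time. The exponential formula for the Poisson process of excursions, applied to the first identity in (F1), gives
\[
k_r(y)=r\mathsf d+n\big(1-e^{-r|\epsilon|}\one_{\{\bar\epsilon\le y\}}\big),\qquad y>0 .
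\]
Here $n\neq0$ because $X$ is not monotone. We read off:
\begin{itemize}
\item[(F4)] $k_r$ is positive, right-continuous and non-increasing, so $W_r$ is log-concave. The difference $k_q-k_\delta$ is non-negative and non-decreasing, so $k_q/k_\delta$ is non-decreasing. Finally, $k_q/q<k_\delta/\delta$.
\end{itemize}

\noindent\textbf{A verification lemma.} Let $\mathcal S$ be the linear span of the functions $1$, $x$ and $\int Z_r(y-x)m(dy)$, where $r>0$ and $m$ is a finite measure on a bounded subset of $(0,\infty)$. Define $\A$ on $\mathcal S$ by linearity from
\[
\A1=0,\qquad\A x=\mu,\qquad\A Z_r(y-x)=rZ_r(y-x)\one_{\{x<y\}} .
\]
At points of discontinuity, we take $f'$ and $\A f$ either both left-continuous or both right-continuous. Since $\oZ_r(b-x)=\int_0^bZ_r(y-x)dy-x$ for $x\ge0$, we have, for $0\le x\ne b$,
\begin{equation}\label{gen}
(r-\A)\Big[\frac\mu r-\oZ_r(b-x)\Big]=r(x-b)^+,\qquad(r-\A)Z_r(b-x)=r\one_{\{x>b\}} .
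\end{equation}

Given a plan, let $f'\circ dL$ be the measure with continuous part $f'(U)dL^c$ and atoms $f(\hU)-f(U)$. Let $f'\circ dR$ have continuous part $f'(U)dR^c$ and atoms $f(\hU)-f(\hU-\Delta R)$. We call $f$ a \emph{$u$-supersolution} if $1\le f'\le\phi$ and $(q-\A)f\ge u$ on $[0,\infty)$. Terms with the factor $e^{-qT}$ are zero on $\{T=\infty\}$.

\begin{lem}\label{LA}
For $f\in\mathcal S$ and any plan at $x$,
\[
N^f(t)=e^{-qt}f(U(t))+\int_{[0,t]}e^{-qs}\big(f'\circ dL-f'\circ dR+(q-\A)f(U(s))ds\big)
\]
is an $\mathcal H^1$ martingale starting at $f(x)$. Let $T$ be a stopping time and $u$ a continuous function of at most linear growth.

(a) Suppose $f'\le\phi$, and that before $T$ we have $(q-\A)f(U)\ge u(U)$ and $f'\circ dL\ge dL$. Then $\E[I_T(u)+e^{-qT}f(\hU(T))]\le f(x)$.

(b) If $f$ is a $u$-supersolution, then $\E I_\infty(u)\le f(x)$ and $Y_T(u)\le f(\hU(T))$.

(c) Suppose $f'(0)=\phi$, $f'=1$ on $(a,\infty)$ and $(q-\A)f=u$ on $[0,a)$. Then under $\pi^{0,a}$ the conclusions of (a) and (b) hold with equality.
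\end{lem}

\pf{Lemma \ref{LA}} For $f(x)=x$ we have $N^f(t)=x+\int_0^te^{-qs}d(X(s)-\mu s)$, which is in $\mathcal H^1$.

Let $f=\int Z_r(y-\cdot)m(dy)$ and let $\rho$ be a smooth probability density with compact support. The generator of $-X$ multiplies two-sided Laplace transforms by $\psi$. The transform of $Z_r-1$ is $r/(\xi(\psi(\xi)-r))$, and its product with $\psi$ is the transform of $rZ_r\one_{[0,\infty)}$. Hence the generator of $X$ maps $f*\rho$ to $(\A f)*\rho$.

Apply It\^o's formula to $f*\rho$, and let the support of $\rho$ shrink to $0$ from one side. The functions $f*\rho$, $f'*\rho$ and $(\A f)*\rho$ are uniformly bounded on $[0,\infty)$ and converge pointwise to the chosen one-sided versions. The martingales in It\^o's formula are uniformly bounded in $L^2$. Their limit $N^f$ is therefore an $L^2$-bounded martingale.

Since $0\le U\le x+X+R$, we have $e^{-qt}f(U(t))\to0$ a.s. Optional stopping gives (a) and (b). For (c), use the left-continuous versions. Under $\pi^{0,a}$, the process $R$ is continuous and grows only when $U=0$, and $L$ grows only when $U=a$. Moreover $f'(a-)dL^c=dL^c$, because $f'$ is continuous under unbounded variation and $L^c=0$ under bounded variation. \done

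\pf{Lemma \ref{L1}} (i) We have $\eta_r'=r-\eta_rk_r$, which is positive for $b\le b_r$. For $b>b_r$, (F4) gives
\[
\eta_r(b)k_r(b)=\frac{rk_r(b)}{W_r(b)}\int_{b_r}^bW_r(y)dy\le\frac{r\,(W_r(b)-W_r(b_r))}{W_r(b)}<r .
\]
So $\eta_r$ and $F$ are strictly increasing. By (F2), $b_q<b^E$, and hence $F(b_q)<0<F(b^E)$. Next,
\begin{equation}\label{der}
V_b^{E\,\prime}(x)=Z_\delta(b-x)-\eta_\delta(b)W_\delta(b-x),\qquad0\le x<b,
\end{equation}
so (F2) yields
\begin{equation}\label{conv}
\lambda\int_0^bV_b^{E\,\prime}(y)W_q(y)dy=(\eta_q(b)-\eta_\delta(b))W_q(b).
\end{equation}
\cite{YWZ} define $b^*$ as the first zero of $Z_q(b)-\phi-\lambda\beta\int_0^bV_b^{E\,\prime}W_q\,dy$. By \eqref{conv} this function equals $W_q(b)F(b)$.

(ii) Here $\eta_\delta(b)\le0$, so \eqref{der} decreases from $\phi$ and stays above $1$. Beyond $b$ the derivative is $1$. For a double-barrier plan, Lemma \ref{LA} also holds with $\delta$ in place of $q$. Under $\pi^{0,a}$ it gives
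\[
V_b^E(x)-V_a^E(x)=\E\int_{[0,\infty)}e^{-\delta t}\big(V_b^{E\,\prime}\circ dL-dL\big).
\]
This is positive, because $V_b^{E\,\prime}>1$ on $[a,b)$ and dividends are paid with positive probability.

(iii) From the formula for $\eta_r'$,
\begin{equation}\label{Gp}
G'=-\frac{\beta\eta_\delta k_\delta}\delta-\frac{(1-\beta)\eta_qk_q}q
=k_\delta\Big[-\frac{\beta\eta_\delta}\delta-\frac{(1-\beta)\eta_q}q\,\frac{k_q}{k_\delta}\Big].
\end{equation}
On $[b_q,b^E]$ we have $\eta_q\ge0$, so the bracket is strictly decreasing by (i) and (F4). It is right-continuous, and negative near $b^E$. Finally, $F(b^*)=0$ gives $G'(b^*)=(1-\beta)\eta_q(k_\delta/\delta-k_q/q)(b^*)>0$. \done

\medskip
The next lemma concerns a self who uses the barrier $a$, expects her successors to use $b$, and gives the future the weight $\theta$.

\begin{lem}\label{LB}
Let $0<a\le b\le b^E$, $\theta\in[0,1]$ and $u=\lambda\theta V_b^E$. Let $H_\theta(x)=\E I_\infty(u)$ under $\pi^{0,a}$, and
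\[
\gamma_\theta(a)=\frac1{W_q(a)}\Big[\int_0^a(q-u'(y))W_q(y)dy-(\phi-1)\Big].
\]
(i) $H_\theta\in\mathcal S$, $(q-\A)H_\theta=u$ on $[0,a)$, $H_\theta'=1$ on $(a,\infty)$, and $qH_\theta(a)=\mu+u(a)+\gamma_\theta(a)$.

\noindent(ii) $0\le H_\theta'\le\phi$, and $H_\theta'$ is non-decreasing in $\theta$.

\noindent(iii) If $\gamma_\theta(a)=0$, then $H_\theta$ is a $u$-supersolution.

\noindent(iv) If $a=b$, then $H_0=v_{q,b}$, $H_\beta=V_b$ and $\gamma_\theta(b)=\theta\eta_\delta(b)+(1-\theta)\eta_q(b)$.
\end{lem}

\pf{Lemma \ref{LB}} Write $\gamma=\gamma_\theta(a)$. As in Lemma 3.3 of \cite{YWZ}, consider
\[
H(x)=\frac\mu q-\oZ_q(a-x)+\frac1q\Big[u(0)+\int_0^au'(y)Z_q(y-x)dy+\gamma Z_q(a-x)\Big].
\]
By \eqref{gen} and differentiation,
\begin{align}
(q-\A)H(x)&=u(x\wedge a)+\big(q(x-a)+\gamma\big)\one_{\{x>a\}},\label{Hg}\\
H'(x)&=1+\int_0^a(q-u'(y))W_q(y-x)dy-\gamma W_q(a-x).\label{Hd}
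\end{align}
In particular $H'(0)=\phi$. Lemma \ref{LA}(c) gives $H=H_\theta$, and (i) follows. By (F1), formula \eqref{Hd} reads, for $x<a$,
\begin{equation}\label{rep}
H_\theta'(x)=\E\Big[e^{-q\zeta}\big(\phi\one_{\{\text{exit below}\}}+\one_{\{\text{exit above}\}}\big)+\int_0^\zeta e^{-qt}u'(x+X(t))dt\Big].
\end{equation}
Since $0\le u'\le q\phi$, this proves (ii).

Suppose $\gamma=0$. The function $q-u'$ is non-decreasing and $\int_0^a(q-u')W_q\,dy=\phi-1>0$. Hence $u'(a-)<q$, and concavity of $u$ with \eqref{Hg} gives $(q-\A)H\ge u$. Let $y_0=\inf\{y:u'(y)\le q\}<a$. For $x\ge y_0$, \eqref{Hd} gives $H'(x)\ge1$ directly. For $x<y_0$, the ratio $W_q(y-x)/W_q(y)$ is non-decreasing in $y$ by log-concavity. Therefore
\[
H'(x)-1\ge\frac{W_q(y_0-x)}{W_q(y_0)}\int_0^a(q-u'(y))W_q(y)dy\ge0 .
\]
This proves (iii). Part (iv) follows from the definitions and \eqref{conv}. \done

\medskip
Taking $a=b=b^*$ and $\theta=\beta$ shows that the Markov equilibrium is an SPE and that $V_{b^*}(x)\le x+G(b^*)$.

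We shall build threats by \emph{relabelling}. Let $\sigma$ be a threat. Let $\Gamma$ be a Borel map from one-record histories that start at $y$ to histories with at least one record, and suppose that $\Gamma$ preserves the final surplus. After such a one-record history $h_1$, let all later selves act as $\sigma$ prescribes after $\Gamma(h_1)$. At all other histories prescribe $\pi^{0,b^*}$. This is again a threat, since the past affects feasible plans only through the surplus.

\pf{Lemma \ref{L2}} (i) The Markov equilibrium is a threat, so $M\le G(b^*)$. For $y'<y$, relabel a record that starts at $y'$ as one that starts at $y$ with an extra initial dividend $y-y'$. The new threat's level at $y'$ is at most the old threat's level at $y$.

(ii) We first show that there is $\tilde b\in(0,b]$ with
\begin{equation}\label{shape}
V_b'\ge1\ \text{ on }[0,\tilde b],\qquad V_b(x)\ge x+G(b)\ \text{ for }x\ge\tilde b,
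\end{equation}
where $V_b'$ is the right derivative. If $V_b'>1$ on $[0,b)$, take $\tilde b=b$. Otherwise let $\tilde b$ be the first point at which $V_b'=1$. Since $v_{q,b}'\ge0$, we have $\beta V_b^{E\,\prime}(\tilde b)\le1$. By concavity, $u=\lambda\beta V_b^E$ then satisfies $u'\le\lambda<q$ on $[\tilde b,b]$.

For $x\in(\tilde b,b)$, apply the strong Markov property in \eqref{rep} at the exit time $\zeta'$ from $(\tilde b,b]$. There are no downward jumps, so
\[
V_b'(x)=\E\Big[e^{-q\zeta'}+\int_0^{\zeta'}e^{-qt}u'(x+X(t))dt\Big]\le1 .
\]
Thus $V_b(x)-x$ decreases to $G(b)$ on $[\tilde b,\infty)$, which proves \eqref{shape}. We also have $V_b'\le\phi$ and, by \eqref{gen} and $F(b)\ge0$,
\begin{equation}\label{Vg}
(q-\A)V_b-\lambda\beta V_b^E=\big(\kappa(x-b)+F(b)\big)\one_{\{x\ge b\}}\ge0 .
\end{equation}

For any plan, define the time of its first offence by
\[
T=\inf\Big\{t:\int_{[0,t]}\one_{\{U(s)<b,\ \hU(s)>\tilde b\}}dL(s)>0\Big\}.
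\]
By right-continuity, $U(T)\le b$ and $\hU(T)\ge\tilde b$ on $\{T<\infty\}$. The plan $\pi^{0,b}$ never offends.

Prescribe $\pi^{0,b}$ as long as no record shows an offence. The firm's value at such histories is $V_b^E$. For the first record that shows one, regard its part after $T$ as a record that starts at $b$ with initial dividend $b-U(T)$. Let all later selves follow the given threat after that record. Then \eqref{spe} holds at every history with an offence.

At a history $h$ without an offence, take any plan $\pi$. Conditionally on $\mathcal F_T$, its part after $T$, preceded by the dividend $b-U(T)$, is a.s. a plan at $b$. This plan earns at most $b+G(b)$ against the threat. Hence
\[
Y_T(\lambda\beta w^{h,\pi})\le\Delta L(T)+b+G(b)-(b-U(T))=\hU(T)+G(b)\le V_b(\hU(T)).
\]
Before $T$, dividends are paid only when $U\ge b$ or $\hU\le\tilde b$, so $V_b'\circ dL\ge dL$. By \eqref{Vg} and Lemma \ref{LA}(a) with right-continuous versions,
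\[
\mathcal P(h;\pi)\le\E\big[I_T(\lambda\beta V_b^E)+e^{-qT}V_b(\hU(T))\big]\le V_b(x(h))=\mathcal P(h;\pi^{0,b}).
\]
So the profile is an SPE. \done

\pf{Lemma \ref{L3}} We may assume $M(a)>-\infty$. Work on $\{T<\infty,\hU(T)\ge a\}$. Let $z$ consist of $T$, the paths of $X$ and $R$ on $[0,T]$, and the path of $L$ on $[0,T)$.

For a fixed value of $z$, relabel a record that starts at $a$ as follows. Join $z$, a dividend $\hU(T)-a$ at time $T$ and the given record into a single record, and append it to $h$. This turns $\sigma$ into a threat. Let $j(z,\pi')$ be the payoff of a plan $\pi'$ at $a$ against it. By the definition of $M$, $\sup_{\pi'}j(z,\pi')\ge a+M(a)$.

Plans at $a$, up to a.s. equality, form a Borel subset of the Polish space of random c\`adl\`ag paths with convergence in probability. The function $j$ is Borel, being the integral of a Borel function against the law of $(X,\pi')$. Fix $\varepsilon>0$. By the Jankov--von Neumann theorem, a Borel set with non-empty sections has a universally measurable selector \citep[Proposition 7.49]{BS}. So, outside a null set of values of $z$, there is a Borel choice $\pi_z$ with $j(z,\pi_z)>a+M(a)-\varepsilon$.

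Suppose the event $\{Y_T(\lambda\beta w^{h,\pi})<\hU(T)+M(a)-\varepsilon\}$ has positive probability. Then so has the part of it on which the expected discounted injections of $\pi_z$ are below some constant. On that part, let the self pay $\hU(T)-a$ at $T$ and then apply $\pi_z$ to the increments of $X$ after $T$. Elsewhere let her follow $\pi$. This is a plan, and by the strong Markov property it earns strictly more than $\pi$. That contradicts \eqref{spe}. Let $\varepsilon\downarrow0$. \done

\pf{Theorem \ref{T1}} (i) The barrier $b^*$ is sustained by the Markov equilibrium. On $(b^*,b^\sharp]$ we have $G>G(b^*)\ge M$. On $[b^\sharp,b^E]$, $G$ is decreasing and $M$ is non-decreasing. Hence $G>M$ on $(b^*,\bar b)$, and Lemma \ref{L2}(ii) applies.

(ii) Let $\mathcal B$ be the set of $b\in[\bar b,b^E]$ such that $w(h)\le V_b^E(x(h))$ for every SPE and every history.

\emph{Step 1: $\mathcal B$ has a least element.} By Lemma \ref{L1}(ii) and \eqref{gen}, $V_{b^E}^E$ is a $\lambda V_{b^E}^E$-supersolution. For an SPE, put $\varepsilon=\sup_h[w(h)-V_{b^E}^E(x(h))]$, which is finite by \eqref{bdd}. Then \eqref{rec} and Lemma \ref{LA}(b) give $\varepsilon\le\lambda\varepsilon/q$. So $\varepsilon\le0$ and $b^E\in\mathcal B$. The formula for $V_b^E$ shows that $\sup_x|V_a^E(x)-V_b^E(x)|\to0$ as $a\to b$, so $\mathcal B$ is closed. Let $b=\min\mathcal B$, and suppose for a contradiction that $b>\bar b$.

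\emph{Step 2: choice of a lower barrier.} Fix $a_1\in(\bar b,b)$. Since $\bar b>b^\sharp$, we have $M(a_1)\ge G(a_1)>G(b)$. Apply Lemma \ref{LB} to $a\in(a_1,b)$. As $a\uparrow b$,
\[
H_\beta(a)-a\to G(b),\qquad\gamma_\beta(a)\to F(b)>0,\qquad\gamma_1(a)\to\eta_\delta(b)\le0 .
\]
In fact $\gamma_1(a)<0$ for $a$ near $b$. This is clear if $b<b^E$. If $b=b^E$, the derivative of $W_q(a)\gamma_1(a)$ is $(q-\lambda V_b^{E\,\prime}(a))W_q(a)$, which is positive near $b$ because $V_b^{E\,\prime}(b-)=1$. So we can fix $a\in(a_1,b)$ with
\[
H_\beta(a)-a\le M(a_1),\qquad\gamma_\beta(a)>0>\gamma_1(a).
\]
Both $\gamma_\theta$ and $H_\theta$ are affine in $\theta$. Choose $\alpha\in(0,1)$ such that $\gamma_\theta(a)=0$ for $\theta=\alpha+(1-\alpha)\beta$. Then $H_\theta=\alpha H_1+(1-\alpha)H_\beta$ is a $\lambda\theta V_b^E$-supersolution.

\emph{Step 3: every SPE value is at most $H_1$.} Take an SPE, a history $h$ and $\pi=\sigma(h)$. Let $T=\inf\{t:\hU(t)>a\}$, so that $\hU(T)\ge a$ on $\{T<\infty\}$. On this event, $b\in\mathcal B$ and Lemma \ref{L3} give
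\[
Y_T(\lambda\beta V_b^E)\ge Y_T(\lambda\beta w^{h,\pi})\ge\hU(T)+M(a_1)\ge H_\beta(\hU(T)).
\]
By Lemma \ref{LA}(b),
\[
\alpha Y_T(\lambda V_b^E)+(1-\alpha)Y_T(\lambda\beta V_b^E)\le\alpha H_1(\hU(T))+(1-\alpha)H_\beta(\hU(T)).
\]
Subtracting, we obtain $Y_T(\lambda V_b^E)\le H_1(\hU(T))$.

Before $T$ the surplus stays in $[0,a]$, and $1\le H_\theta'\le H_1'\le\phi$. So \eqref{rec} and Lemma \ref{LA}(a), with left-continuous versions, give
\[
w(h)\le\E I_\infty(\lambda V_b^E)\le\E\big[I_T(\lambda V_b^E)+e^{-qT}H_1(\hU(T))\big]\le H_1(x(h)).
\]

\emph{Step 4: contradiction.} Lemma \ref{LA} for $V_b^E$ under $\pi^{0,a}$ gives
\[
V_b^E(x)-H_1(x)=\E\int_{[0,\infty)}e^{-qt}\big(V_b^{E\,\prime}\circ dL-dL\big)>0 .
\]
The left side is continuous in $x$ and constant on $[b,\infty)$, so its infimum is positive. Hence $H_1\le V_{b'}^E$ for some $b'\in(\bar b,b)$. By Step 3, $b'\in\mathcal B$, contradicting the choice of $b$.

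Thus $\bar b\in\mathcal B$. The remaining claims of (ii) follow from (i) and Lemma \ref{L1}(ii).

(iii) The inequality for $V^E$ is Lemma \ref{L1}(ii). For $x\ge\tilde b$, \eqref{shape} gives $V_b(x)\ge x+G(b)>x+G(b^*)\ge V_{b^*}(x)$. For general $x$, use the plan $\pi^{0,b^*}$ and $T=\inf\{t:\hU(t)>\tilde b\}$. By \eqref{shape}, \eqref{Vg} and Lemma \ref{LA}(a),(c),
\begin{align*}
V_b(x)&\ge\E\big[I_T(\lambda\beta V_b^E)+e^{-qT}V_b(\hU(T))\big]\\
&>\E\big[I_T(\lambda\beta V_{b^*}^E)+e^{-qT}V_{b^*}(\hU(T))\big]=V_{b^*}(x).
\end{align*}
This completes the proof. \done

\pf{Lemma \ref{L4}} Since $Z_\delta(b_q)<\phi$, \eqref{ub} gives $\ub>b_q$. By (F4), $W_\delta/W_q$ is non-increasing. Together with $F(b^*)=0$ this gives
\[
\beta\delta\big(\phi-Z_\delta(b^*)\big)=(1-\beta)q\delta\,\frac{W_\delta(b^*)}{W_q(b^*)}\int_{b_q}^{b^*}W_q(y)dy\le(1-\beta)q\big(Z_\delta(b^*)-Z_\delta(b_q)\big).
\]
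This says $Z_\delta(\ub)\le Z_\delta(b^*)$, so $\ub\le b^*$.

Write $v=v_{q,b_q}$, which is a $0$-supersolution, and put $\uV=\beta\uw+(1-\beta)v$. By \eqref{gen},
\[
\beta(\delta-\A)\uw=\kappa(x-\ub)^+-(1-\beta)q(x-b_q)^+,\qquad(q-\A)v=q(x-b_q)^+ .
\]
Hence $(q-\A)\uV=\lambda\beta\uw+\kappa(x-\ub)^+$. Moreover
\[
\beta\delta\,\uw'(x)=\kappa Z_\delta(\ub-x)-(1-\beta)qZ_\delta(b_q-x),\qquad v'(x)=Z_q(b_q-x).
\]
By \eqref{ub} and $\kappa>(1-\beta)q$, the derivative $\uV'$ decreases strictly from $\phi$ to $1$ on $[0,\ub]$, and equals $1$ afterwards. So $\uV$ is a $\lambda\beta\uw$-supersolution, and $\uV=\E I_\infty(\lambda\beta\uw)$ under $\pi^{0,\ub}$. Evaluating at $\ub$ gives
\begin{equation}\label{top}
\uV(x)\le x+\uM,\quad\text{with equality exactly when }x\ge\ub .
\end{equation}

For an SPE, put $\varepsilon=\sup_h[\uw(x(h))-w(h)]<\infty$. Fix $h$ and write $x=x(h)$. The self could use $\pi^{0,\ub}$, so by \eqref{pay} and \eqref{rec},
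\[
\uV(x)-\frac{\lambda\beta\varepsilon}q\le\mathcal P(h;\sigma(h))=\beta w(h)+(1-\beta)\E\int_{[0,\infty)}e^{-qt}dC(t)\le\beta w(h)+(1-\beta)v(x).
\]
Thus $\varepsilon\le\lambda\varepsilon/q$, and $\varepsilon\le0$. For a threat, the same argument applies to the histories with at least one record. The first self can then secure $\uV(y)$ with $\pi^{0,\ub}$, so $M(y)\ge\uM$ for $y\ge\ub$. \done

\pf{Theorem \ref{T2}} Write $b=\hat b$ and $D=V_b^E-\uw$. Lemma \ref{L4}, applied to the Markov equilibrium, gives $D\ge0$. Let $H$ be the function $H_\beta$ of Lemma \ref{LB} for $a=b_q$, and put $S=H-\uV$.

\emph{Step 1: $V_b\ge\uV$, $S\ge0$ and $S(b_q)>0$.} For $x\ge\tilde b$ we have $V_b(x)\ge x+G(b)\ge\uV(x)$ by \eqref{shape} and \eqref{top}. The inequality extends to all $x$ as in the proof of Theorem \ref{T1}(iii), with $(\pi^{0,\ub},\uw,\uV)$ in place of $(\pi^{0,b^*},V_{b^*}^E,V_{b^*})$.

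By Lemma \ref{LB}(i), condition \eqref{cond} says $H(b_q)-b_q\ge\uM$. So \eqref{top} gives $S\ge0$ on $[b_q,\infty)$ and $S(b_q)>0$. For $x<b_q$, stop $N^S$ under $\pi^{0,b_q}$ at $T=\inf\{t:L(t)>0\}$. Since $S'(0)=0$ and $\hU(T)\ge b_q$,
\[
S(x)=\E\Big[\int_0^Te^{-qt}\lambda\beta D(U(t))dt+e^{-qT}S(\hU(T))\Big]\ge0 .
\]

\emph{Step 2: the probability of continued punishment.} Under $\pi^{0,b_q}$, put $dQ=\uV'\circ dL-dL\ge0$. This measure is carried by $\{U=b_q\}$. At a jump of $L$ we have $\Delta Q=S(b_q)-S(\hU)\le S(b_q)$. Define
\[
p(t)=\exp\Big(-\frac{Q^c(t)}{S(b_q)}\Big)\prod_{0\le s\le t}\Big(1-\frac{\Delta Q(s)}{S(b_q)}\Big)\in[0,1],\qquad p(0-)=1 .
\]
Then $S(b_q)\,dp=-p(t-)\,dQ$ and $p(t)S(U(t))=p(t-)S(\hU(t))$. By Lemma \ref{LA},
\[
d\big(e^{-qt}S(U)\big)=dN^S+e^{-qt}\big(dQ-\lambda\beta D(U)dt\big).
\]
In the product rule the terms in $dQ$ cancel, and we get
\[
d\big(e^{-qt}p\,S(U)\big)=p(t-)\,dN^S-e^{-qt}\lambda\beta\,p\,D(U)dt .
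\]
Put $m(t)=p(t)\uw(U(t))+(1-p(t))V_b^E(U(t))$. For every stopping time $T$, optional stopping and Lemma \ref{LA}(c) give
\begin{equation}\label{IC}
Y_T(\lambda\beta m)=H(\hU(T))-p(T-)S(\hU(T))\ge\uV(\hU(T)),
\end{equation}
with equality for $T=0$. That equality reads $\uV(x)=v(x)+\lambda\beta\E\int_0^\infty e^{-qt}m(t)dt$. Equivalently,
\begin{equation}\label{wrec}
\uw(x)=v(x)+\lambda\E\int_0^\infty e^{-qt}m(t)dt .
\end{equation}

\emph{Step 3: the profile.} Each self is either normal or penal. A normal self is to use $\pi^{0,b}$ and a penal self $\pi^{0,b_q}$. Both plans are pathwise functions of $X$, so a record shows whether its author complied. The type of the successor is set as follows:
\begin{itemize}
\item after a self who did not comply, she is penal;
\item after a normal self who complied, she is normal;
\item after a penal self who complied and left at time $t$, she is penal if the public draw is below $p(t)$, and normal otherwise.
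\end{itemize}
Only two double-barrier plans are used, so the profile meets the requirements of Section \ref{S2}. By \eqref{wrec} and uniqueness in \eqref{rec}, the firm's value is $V_b^E$ when a normal self takes over and $\uw$ when a penal self does.

Take any plan, and let $T$ be the infimum of the times at which it differs from the prescribed one. Let $y=U(T-)+\Delta X(T)$, which is the value of $\hU(T)$ under the prescribed plan. After $T$ the self's reward is $\lambda\beta\uw(U)$. By Lemma \ref{LA}(b) and $\uV'\le\phi$, her conditional payoff from $T$ on, including her actions at $T$, is at most $\uV(y)$. Compliance gives at least $\uV(y)$, by Step 1 for a normal self and by \eqref{IC} for a penal one.

So the profile is an SPE, whichever type the first self has. Thus $\hat b$ is sustainable and $\uw$ is attained. Theorem \ref{T1}(ii), Lemma \ref{L4} and \eqref{hat} give the remaining claims. \done

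\pf{Theorem \ref{T3}} (i) Put $\varepsilon=b^E-b_q$, which tends to $0$ with $\lambda$, and $k=k_\delta(b^E-)>0$. By (F4), $k_\delta\le k_q\le(q/\delta)k_\delta$. Hence, uniformly in $y\in[b_q,b^E)$ and $r\in\{\delta,q\}$,
\[
k_r(y)\to k,\qquad\frac{\eta_r(y)}r=\int_{b_r}^y\frac{W_r(z)}{W_r(y)}dz=y-b_r+o(\varepsilon).
\]
From $F(b^*)=0$ we get $b^*=\beta b^E+(1-\beta)b_q+o(\varepsilon)$. Then \eqref{Gp} gives $G'(y)=-k(y-b^*)+o(\varepsilon)$, so
\[
G(b^*)-G(\hat b)=\tfrac k2(\hat b-b^*)^2+o(\varepsilon^2).
\]
On the other hand, $F(b^*)=0$ and $\ub\le b^*$ give
\[
G(b^*)=K-b^*-\frac{(1-\beta)\lambda}\delta\,\frac{\eta_q(b^*)}q,\qquad\uM\ge K-b^*-\frac{(1-\beta)\lambda}\delta(b^*-b_q).
\]
Using $\eta_q'=q-\eta_qk_q$, we conclude that
\[
G(b^*)-G(\hat b)\le G(b^*)-\uM\le\frac{(1-\beta)\lambda}{\delta q}\int_{b_q}^{b^*}\eta_q(y)k_q(y)dy=O(\lambda\varepsilon^2).
\]
So $\bar b-b^*\le\hat b-b^*=o(\varepsilon)$, whereas $b^E-b^*=(1-\beta)\varepsilon+o(\varepsilon)$.

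(ii) By (F2) and (F3), $\eta_q(b)\ge q/\Phi(q)-\phi/W_\delta(b)\to\infty$ for each $b>0$. Hence $b^*\to0$. Since $W_\delta(0)=0$, we get $\eta_\delta(b^*)\to-\infty$, and so $V_{b^*}^E(x)\to-\infty$. Also
\[
\uM\le G(b^*)=K-b^*+\frac{\beta\lambda}{\delta q}\eta_\delta(b^*)\to-\infty,
\]
while $G(b^E)\ge K-b^E$ is bounded below. So $\hat b=b^E$ for large $\lambda$. The left side of \eqref{cond}, divided by $q$, is then at least $(\mu+\lambda\beta V_{b^E}^E(0))/q$, which is bounded. Thus \eqref{cond} holds for large $\lambda$, and Theorem \ref{T2} applies.

(iii) Put $g(b)=\beta(\eta_\delta(b)+(\phi-1)c)-\delta b$ on $[0,b^E]$. By (F3), $g(0)=0$. Its derivative $g'=\beta(\delta+|\eta_\delta|k_\delta)-\delta$ is strictly decreasing, and
\[
g'(0+)=\beta\big(\delta\phi+(\phi-1)\nu(0,\infty)\big)-\delta,\qquad g(b^E)=\beta(\phi-1)c-\delta b^E .
\]
Strict concavity gives the three cases for $b_\infty$, and also $\beta_0<\beta_1$. Further, $\phi-1=\delta\int_0^{b^E}W_\delta\,dy>\delta b^E/c$, so $\beta_1<1$.

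Let $\lambda\to\infty$. From $\phi-1\ge qb_q/c$ we get $b_q\to0$. Equation \eqref{ub} reads
\[
\kappa\int_{b_q}^{\ub}W_\delta(y)dy=\beta\big(\phi-Z_\delta(b_q)\big).
\]
Hence $\ub\to0$, $\kappa(\ub-b_q)\to\beta(\phi-1)c$ and $\uM\to\beta(\mu-(\phi-1)c)/\delta$. By (F3), $0\le\eta_q/q\le1/\Phi(q)\to0$ on $[b_q,b^E]$. Therefore $\delta(G-\uM)-g\to0$ uniformly on $[b_q,b^E]$. Since $g>0$ on $(0,b_\infty)$ and $g<0$ on $(b_\infty,b^E]$, it follows that $\hat b\to b_\infty$.

If $b_\infty=0$, then $\bar b\le\hat b\to0$. If $b_\infty>0$, Lemma \ref{L1}(ii) gives
\[
\lim_{\lambda\to\infty}\frac{\mu+\lambda\beta V_{\hat b}^E(0)}q=\beta V_{b_\infty}^E(0)>\beta\lim_{b\downarrow0}V_b^E(0)=\frac{\beta(\mu-(\phi-1)c)}\delta=\lim_{\lambda\to\infty}(b_q+\uM).
\]
So for large $\lambda$, \eqref{cond} holds and $\bar b=\hat b$ is sustainable. If $\beta>\beta_1$, then $g(b^E)>0$, so $\hat b=b^E$ for large $\lambda$. If $\beta<\beta_1$, then $\bar b<b^E$ for large $\lambda$, and Theorem \ref{T1}(ii) shows that $b^E$ is not sustainable. \done

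\end{document}
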